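# Bounded Inductive Rationality for Uncountable Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundedly rational inductive agent, in the sense of Oesterheld, Demski and Conitzer, does not overestimate its rewards in the long run, and keeps rejecting a hypothesis only if that hypothesis fails its tests. Their existence theorem constructs such agents for countable classes of hypotheses. This excludes even a class with one real parameter. In this paper, we remove the countability assumption and determine what replaces it. We construct a deterministic agent for every countable union of totally bounded classes. For effectively given classes it meets the original time bound. One such agent covers all Hölder continuous value functions, including all ReLU networks with real weights. We then prove that, for hypotheses of the original type, our condition is necessary if evidence against rejected hypotheses is to accumulate at a common rate, as it does in the original construction. We also show that the original auction cannot cover any uncountable class of such hypotheses. Finally, we characterize the classes that can be covered when no rate is required and test sets may be chosen in hindsight.

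## 1 Introduction

Oesterheld, Demski and Conitzer [12] propose a standard of rationality for agents that have limited computational power and that may be predicted by their environment. In each round, hypotheses recommend options and promise rewards. The agent chooses an option and estimates its reward. It is a *boundedly rational inductive agent* (BRIA) if its estimates are not too high on average, and if every hypothesis that keeps promising more than the agent estimates is refuted by tests.

The theory rests on an existence theorem [12, Theorem 1]. For a computably enumerable class of hypotheses that run in time $O(g(t))$, a BRIA can be computed in time $O(g(t)q(t))$, with $q$ growing arbitrarily slowly. The proof holds an auction in which every hypothesis has its own account, so it needs a countable class. Most statistical models are uncountable. Moreover, the criterion makes a demand about each individual hypothesis, and this demand does not pass from a dense subset to its closure. We fix the model in Sect. 2 and explain this difficulty in Sect. 3.

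This paper extends the existence theorem to uncountable classes. After stating the criterion in Sect. 4, we show in Sect. 5 that every countable union of totally bounded classes has a BRIA. The time bound for effectively given classes is unchanged, and the theorem of [12] is the case in which each member of the union is a single hypothesis. Our agent lets hypotheses share an account and divides the account in two when it has been used up.

We then show that the extension cannot be taken further. Both our agent and that of [12] refute rejected hypotheses at a common rate. For hypotheses of the type used in [12], on a countable set of situations, such an agent exists *only if* the class is a countable union of totally bounded classes. A new construction is also needed: an environment-independent sublinear bound on overestimation, which the original auction has, is possible only for countable classes.

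In Sect. 6, we drop the rate and give a second exact characterization, for the most permissive reading of the criterion. For classes closed under replacing promises $p$ by $1-p$, all readings agree. Sect. 7 compares these results with earlier work. The main text gives the idea of each argument, and Appendix A contains the complete proofs.

## 2 Setting

Let $X$ be a set of *situations*. Each $x\in X$ has a finite, nonempty set $\mathrm{DP}(x)$ of options. In round $t$, the agent sees a situation $x_t$. It announces a choice $\alpha^c_t\in\mathrm{DP}(x_t)$, an estimate $\alpha^e_t\in[0,1]$, and the set $S_t$ of hypotheses that it is testing. It then receives a reward $r_t\in[0,1]$. As in [12], options that are not chosen have no rewards.

A *strategy* determines these announcements from $x_1,r_1,\dots,x_{t-1},r_{t-1},x_t$, without randomization. A *play* is an arbitrary infinite sequence $x_1,r_1,x_2,r_2,\dots$. Our guarantees hold on every play, so the environment may know and simulate the strategy.

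Our constructions work for any $X$. In particular, a situation may include the time and the whole history. Our impossibility results assume that $X$ is countable, as it is when situations are finite descriptions. They also use the environment's freedom to present situations in any order and to repeat them.

## 3 Approximation and shared tests

Two obstacles already appear when there is a single option and, for each $\theta\in[0,1]$, a hypothesis $h_\theta$ that always promises $\theta$.

**Approximation.** One might run the auction on the rational $\theta$ and judge each irrational $\theta$ by the tests of a rational neighbor. But the two records then differ by the distance between the promises times the number of tests. This difference is unbounded, so refuting the neighbor need not refute $h_\theta$.

**Shared tests.** There are only countably many rounds, so uncountably many hypotheses can be tested only if they share tests. Suppose that $h_{1/2}$ and $h_{1/4}$ share $n$ tests in which the agent estimates $1/2$ and receives $1$. The agent is then ahead of its estimates by $n/2$. The hypotheses are ahead of their promises by $n/2$ and $3n/4$.

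Suppose also that the agent trusts a hypothesis as long as it is ahead. The environment now pays $1/4$ for $2n$ rounds. This uses up the agent's lead without harming $h_{1/4}$. It then pays $0$ for $3n$ rounds. After $6n$ rounds in total, the agent has overestimated by at least $3n/4$. A gain that was earned once has been spent twice.

Our construction limits this double spending, and our impossibility results exploit it.

## 4 The rationality criterion for arbitrary classes

### 4.1 Preliminary definitions

A *hypothesis* $h$ assigns a promise $h(x,a)\in[0,1]$ to each situation $x$ and option $a\in\mathrm{DP}(x)$. We write
$$h^e(x)=\max_a h(x,a),\qquad d(h,h')=\sup_{x,a}|h(x,a)-h'(x,a)|.$$

We call $h$ *ordinary* if in each situation it makes a positive promise for at most one option. These are the hypotheses of [12]. A policy $\pi$ and a promise function $f\colon X\to[0,1]$ give the ordinary hypothesis $h_{\pi,f}$, which promises $f(x)$ for $\pi(x)$ and $0$ for all other options. The more general form lets us also treat value functions as hypotheses.

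The agent *rejects* $h$ in round $t$ if $h^e(x_t)>\alpha^e_t$. Its *cumulative overestimation* and the *record* of $h$ are
$$\mathcal L_T=\sum_{t\le T}(\alpha^e_t-r_t),\qquad l_T(h)=\sum_{t\le T:\ h\in S_t}\bigl(r_t-h(x_t,\alpha^c_t)\bigr).$$

### 4.2 Covering a class

**Definition 1.** A strategy *covers* a class $\mathbb H$ if the following hold on every play.

1. $\limsup_T\mathcal L_T/T\le0$.
2. Each $h\in\mathbb H$ is rejected only finitely often, or $l_T(h)\to-\infty$ along the rounds $T$ in which it is rejected.

Deleting the tests with $h(x_t,\alpha^c_t)=0$ can only lower the record of $h$. After this deletion, an ordinary hypothesis is tested only when its recommendation is followed. For ordinary hypotheses, Definition 1 thus asks for a BRIA in the sense of [12, Definition 7] on every play, without the requirement that $\mathbb H$ be countable.

**Definition 2.** A *rate* is a nondecreasing, unbounded function $A\colon\mathbb N\to[0,\infty)$. A strategy covers $\mathbb H$ *at rate $A$* if it covers $\mathbb H$ and, for every play and every $h\in\mathbb H$, we have $l_T(h)\le-A(T)$ in all but finitely many rounds $T$ in which $h$ is rejected.

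The exceptional rounds may depend on both the hypothesis and the play. The auction of [12], with the sample allowance given there, rejects its $i$-th hypothesis only when that hypothesis has record at most $2-i^{-2}\ln T$. It therefore covers its class at rate $\sqrt{\ln T}$.

### 4.3 Narrow classes

A *bidder* is a pair of functions $(a,u)$ with $a(x)\in\mathrm{DP}(x)$ and $u(x)\in[0,1]$. It *$\delta$-represents* $h$ if
$$u(x)-\delta\le h(x,a(x))\le h^e(x)\le u(x)\qquad\text{for all }x.\tag{1}$$

**Definition 3.** A class is *narrow* if for every $\delta>0$ there is a finite list of bidders such that each member is $\delta$-represented by one of them. A countable union of narrow classes is *$\sigma$-narrow*.

Every class that is totally bounded under $d$ is narrow. For ordinary hypotheses the two notions coincide (Lemma 6).

**Definition 4.** A class $\mathbb H=\bigcup_{n\ge1}K_n$ is *$g$-efficient* if from $n$ and $k$ one can compute a finite list of bidders that $2^{-k}$-represent the members of $K_n$. Each bidder is given by a program and a constant $\kappa$ such that the program takes at most $\kappa g(t)$ steps on the situation of round $t$.

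Computing the lists may take arbitrarily long, and the hypotheses themselves need not be computable. The constants $\kappa$ are used to schedule the bidders, as in the proof in [12]. We measure time per round on a random-access machine that keeps its state between rounds.

### 4.4 Examples

**Enumerable classes.** An enumeration $h_1,h_2,\dots$ of $O(g(t))$-time ordinary hypotheses, with their time bounds, is $g$-efficient. Take $K_n=\{h_n\}$ and let $h_n$ be its own bidder.

**Smooth value functions.** Fix a finite set of options. Let each situation have a feature vector in $[0,1]^D$, any fixed number of whose binary digits can be read in time $O(g(t))$. Let $K_n$ contain the hypotheses whose promises are Hölder continuous in the features, with constant $n$ and exponent $1/n$.

Given $k$, cut the cube into dyadic subcubes on which these promises vary by at most $2^{-k-2}$. Consider the finitely many tables $\tau(x,a)$ that are constant on each subcube and take values in $2^{-k-2}\mathbb Z\cap[0,1]$. Every $h\in K_n$ is within $2^{-k-1}$ of such a table. It is then $2^{-k}$-represented by the bidder that maximizes $\tau$ and bids $\min\{1,\max_a\tau(x,a)+2^{-k-1}\}$.

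Hence the class of all Hölder continuous hypotheses is $g$-efficient. It contains every ReLU network, of any size and with any real weights, whose outputs are clipped to $[0,1]$.

**Policies with smooth promises.** The same tables show that the ordinary hypotheses $h_{\pi,f}$ form a $g$-efficient class when $\pi$ ranges over an enumeration of $O(g(t))$-time policies and $f$ over all Hölder continuous functions of the features.

## 5 Computing agents for uncountable classes

We now state the main result.

**Theorem 1.** *Let $\mathbb H$ be $\sigma$-narrow, and let $A$ be any rate with $A(T)=o(T)$. Then some strategy covers $\mathbb H$ at rate $A$.*

*If $\mathbb H$ is $g$-efficient and $g\in\Omega(\log)$, then a strategy covering $\mathbb H$ at rate $T^{2/3}$ can be computed in time $O(g(t)q(t))$ per round, for any nondecreasing, unbounded, $O(g(t))$-computable $q\ge1$.*

The construction arranges each narrow class in a binary tree, with each hypothesis assigned to a branch in advance. Each node $v$ has a bidder that $\delta_v$-represents the hypotheses whose branches pass through it. These hypotheses share an account. In each round the highest solvent bidder wins, and all of its hypotheses are tested. The algorithm announces this possibly uncountable test set by naming the node.

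What matters is when to divide an account. We wait until the bidder, charged its full bids, has used up the balance it started with. If it has won $m_v$ rounds, then none of its hypotheses has a record above $\delta_vm_v$. We can therefore pass the account to its two children at a cost of at most $2\delta_vm_v$. In each tree only finitely many nodes have $\delta_v>\epsilon$, and each is divided at most once. The total cost is thus $o(T)$.

The rate $T^{2/3}$ is fast enough to tolerate noise. Suppose that rewards are random and that, for some $h\in\mathbb H$, the conditional mean of $r_t$ given everything that precedes it is at least $h(x_t,\alpha^c_t)$. Because tests are announced in advance, $l_T(h)$ is a submartingale. By Azuma's inequality, $l_T(h)\le-T^{2/3}$ has probability at most $\exp(-T^{1/3}/2)$. Hence, almost surely, $\alpha^e_t\ge h^e(x_t)$ for all large $t$, and
$$\liminf_T\frac1T\sum_{t\le T}\bigl(r_t-h^e(x_t)\bigr)\ge0.$$

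For ordinary hypotheses, the assumption of Theorem 1 cannot be weakened, however slow a rate one accepts and however much computation one allows.

**Theorem 2.** *Let $X$ be countable. A class of ordinary hypotheses can be covered at some rate if and only if it is a countable union of totally bounded sets.*

For necessity, we show that each hypothesis has a finite history after which the strategy never again rejects it without sufficient evidence. This sorts the class into countably many parts. If a part contains an infinite $\epsilon$-separated set, then for every $n$ the environment can find two members that are treated identically for $n$ rounds. It lets them gain together and then spends their gains separately, as in Sect. 3. The rate obliges the agent to trust the whole part again later, so the attack can be repeated forever.

Our agent can be made to pay for a division arbitrarily late. How fast its average overestimation vanishes therefore depends on the play. This is unavoidable.

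**Theorem 3.** *Let $X$ be countable and let $\mathbb H$ be a class of ordinary hypotheses. Then $\mathbb H$ is countable if and only if there are a function $F(T)=o(T)$ and a strategy covering $\mathbb H$ such that $\mathcal L_T\le F(T)$ for all plays and all $T$.*

The proof shows that a strategy with such a bound can never afford to stop testing some pair of hypotheses together.

In the auction of [12], overestimation is bounded by the total allowance, which is such a function $F$. Hence no choice of countable class, allowance and announced tests makes that auction cover even the constant hypotheses of Sect. 3.

## 6 Test sets chosen in hindsight

**The weakest reading.** Read literally, [12, Definition 7] requires only that suitable test sets exist. We say that a strategy *weakly covers* $\mathbb H$ if on each play Definition 1 holds for some sets $S_t$, which may depend on the entire play. This version also has an exact characterization.

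For a set $V$ of hypotheses, put $V^e(x)=\sup_{h\in V}h^e(x)$, with $\emptyset^e(x)=0$. The *$\epsilon$-elimination game* on a class $K$ starts with $V=K$. In each move, an adversary names a situation $x$, the agent names an option $a$, and $V$ is replaced by
$$\{h\in V: h(x,a)\le V^e(x)-\epsilon\}.$$

**Definition 5.** A class is *eliminable* if, for every $\epsilon>0$, the agent has a strategy in this game that always makes $V$ empty after finitely many moves.

**Theorem 4.** *Let $X$ be countable. A class of hypotheses can be weakly covered if and only if it is a countable union of eliminable classes.*

For necessity, we turn an endless elimination game into a play with linear overestimation. For sufficiency, we run winning strategies at all scales and temporarily suspend those that have failed too often.

The conditions of Theorems 2 and 4 differ. Let $X=\{1,2,\dots\}^2$ with one option. For each sequence $\nu$ of positive integers, let $h_\nu$ promise $1/2-2^{-k}\mathbf 1[\nu_k=n]$ in situation $(k,n)$. A move at $(k,n)$ leaves survivors only if $2^{-k}\ge\epsilon$ and the move newly determines $\nu_k$. So the class is eliminable. But it is complete under $d$, and no ball in it is totally bounded. By Baire's theorem it is not a countable union of totally bounded sets.

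**Symmetric classes.** This example treats upward and downward deviations differently. Without such asymmetry, the choice of reading does not matter.

**Corollary 5.** *Let $X$ be countable. Let $\mathcal P$ be a set of pairs $(\pi,f)$ that is closed under $(\pi,f)\mapsto(\pi,1-f)$, and let $\mathbb H=\{h_{\pi,f}:(\pi,f)\in\mathcal P\}$. The following are equivalent.*

1. *$\mathbb H$ can be weakly covered.*
2. *$\mathbb H$ can be covered.*
3. *$\mathbb H$ can be covered at every rate $A(T)=o(T)$.*
4. *Only countably many policies occur in $\mathcal P$, and its promise functions form a countable union of sets that are totally bounded in the supremum norm.*

For example, let $X=\mathbb Q\cap[0,1]$. With one option, all Hölder continuous promise functions can be covered together. The class of all continuous functions $[0,1]\to[0,1]$ cannot even be weakly covered, again by Baire's theorem. With two options, neither can the class of all real threshold policies with promise $1/2$. It therefore matters that the networks of Sect. 4.4 make a promise for each option.

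## 7 Related work

**Bounded inductive rationality.** The criterion, the auction, and the use of accounts to track records are due to Oesterheld, Demski and Conitzer [12], whose work was inspired in part by logical induction [6]. Their Theorem 1 is the closest earlier result, and we know of no later work that weakens its countability assumption. Their Theorem 2 shows that the factor $q$ cannot in general be removed. That lower bound applies to our Theorem 1 as well.

**Learning with finitely many errors.** Lu [11] shows that binary prediction with a hypothesis-dependent mistake bound is possible exactly for countable unions of Littlestone classes. Wu and Santhanam [14] use countable decompositions to study prediction with finitely many errors almost surely. Doron-Arad, Mehalel and Mossel [5, Appendix A.5] observe that total boundedness is sufficient, but not necessary, for vanishing loss in realizable online regression. In these settings the learner need not justify its rejections by a record of tests, so double spending does not arise.

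Our elimination game adapts the infinite games of Bousquet et al. [2] and the bandit Littlestone trees of Daniely et al. [4]. With one option, it gives a one-sided version of the eluder sequences of [13, 7].

**Bandits.** Adaptive refinement of a cover is familiar from zooming [9] and from tree-based optimistic search [3]. Those methods refine the space of arms as confidence intervals shrink. We refine the space of hypotheses when an account is used up, and we assume nothing about the rewards. Robust bandits, as studied by Kosoy and Pathak [10], also use continuously parameterized hypotheses that only constrain the environment. The aim there is low regret when one hypothesis is true.

**Locking arguments.** Finding a finite history after which a learner is committed to a hypothesis is the locking-sequence method of Blum and Blum [1]. Extracting countably many small sets from a winning strategy is likewise a known technique, used for instance by Kechris [8]. Our impossibility proofs begin in this way. The attack through shared tests is what they add.

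## 8 Conclusion

We extended the existence theorem for BRIAs from countable to $\sigma$-narrow classes at no cost in running time. For ordinary hypotheses on a countable set of situations, we found the exact boundary for three versions of the criterion. An environment-independent bound on overestimation allows the countable classes. A common rate of refutation allows the countable unions of totally bounded classes. Tests chosen in hindsight allow the countable unions of eliminable classes.

Several questions remain. With announced tests and no rate, our results place the boundary between the last two conditions and determine it for symmetric classes. Where does it lie in general? Does it move if the agent can hide randomized tests from the environment? Which further classes can be covered if situations are drawn from a fixed distribution?

## A Proofs

### A.1 A lemma about bidders

**Lemma 6.** *(a) If a nonempty class has diameter at most $\delta$, then one bidder $\delta$-represents all its members. (b) If one bidder $\delta$-represents two ordinary hypotheses, then their distance is at most $\delta$.*

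*Proof.* (a) Let $a(x)$ maximize $\sup_h h(x,a)$ over $a$, and let $u(x)$ be the maximum. Then (1) holds for every member.

(b) Fix $x$. Both promises for $a(x)$ lie in $[u(x)-\delta,u(x)]$. If either hypothesis makes a positive promise for another option, then it promises $0$ for $a(x)$. In that case $u(x)\le\delta$, so all promises of both hypotheses at $x$ lie in $[0,\delta]$. ∎

### A.2 Proof of Theorem 1

We define the strategy, verify the two requirements of the criterion, and then bound the running time.

**1. The construction.** Write $\mathbb H=\bigcup_{n\ge1}K_n$ with each $K_n$ narrow. For $k\ge1$, let $B_{n,k}$ be a finite list of bidders that $2^{-k}$-represent the members of $K_n$. Pad it to length $2^{b_{n,k}}$ with $b_{n,k}\ge1$.

The nodes of tree $n$ are the pairs $v=(n,s)$, where $s$ is a finite binary string. Cut $s$ into consecutive blocks of lengths $b_{n,1},b_{n,2},\dots$. If exactly $k\ge1$ blocks are complete, let $(a_v,u_v)$ be the entry of $B_{n,k}$ named by block $k$, and put $\delta_v=2^{-k}$. If no block is complete, put $u_v\equiv1$ and $\delta_v=1$, with $a_v$ arbitrary. For each $\epsilon>0$, each tree has only finitely many nodes with $\delta_v>\epsilon$.

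For each $h\in\mathbb H$, fix an $n$ with $h\in K_n$. For each $k$, fix an entry of $B_{n,k}$ that $2^{-k}$-represents $h$. The names of these entries form an infinite branch of tree $n$. We say that $h$ *belongs to* the nodes on this branch. If $h$ belongs to $v$, then $(a_v,u_v)$ $\delta_v$-represents $h$.

Enumerate all nodes computably, so that parents precede children and the root of tree $n$ has position at least $n$. In round $t$, the first $N(t)$ nodes are *released*. Here $N$ is nondecreasing and unbounded, and
$$N(t)\,(A(t)+1)=o(t).\tag{2}$$
One choice is $N(t)=\bigl\lfloor\inf_{s\ge t}\sqrt{s/(A(s)+1)}\bigr\rfloor$.

Nodes are *opened* and may later be *closed*. An opened node has a balance $w_v$ and a count $m_v$ of the rounds it has won. A root is opened on release, with $w_v=m_v=0$. Let $\mathcal L^{(n)}_T$ be the sum of $\alpha^e_t-r_t$ over the rounds $t\le T$ won by nodes of tree $n$. Tree $n$ is *eligible* in round $t$ if its root is released and
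$$\mathcal L^{(n)}_{t-1}+1\le2^{-n}t.$$

Round $t$ proceeds as follows.

- The *candidates* are the open nodes of eligible trees with $w_v>-A(t)$. If there are none, choose any option, estimate $0$, test nothing, and skip the remaining steps.
- A candidate $v$ with the largest $u_v(x_t)$ wins. Choose $a_v(x_t)$, estimate $u_v(x_t)$, and test the hypotheses that belong to $v$.
- Increase $m_v$ by $1$ and add $r_t-u_v(x_t)+\delta_v$ to $w_v$.
- If now $w_v\le\delta_vm_v$ and both children of $v$ are released, close $v$. Open each child with balance $w_v$ and count $0$.

A closed node keeps its final balance and count. Once the root of its tree is released, each hypothesis belongs to exactly one open node.

**2. No overestimation.** A balance changes in round $t$ only if it exceeds $-A(t)$, and it then falls by at most $1$. Since children inherit balances, at the end of round $T$ every opened node satisfies
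$$w_v\ge-A(T)-1.\tag{3}$$

Fix a tree $n$, and let $w^0_v$ be the initial balance of an opened node $v$. The overestimation in the rounds won by $v$ is $w^0_v+\delta_vm_v-w_v$. The root starts with $0$, and each closed node passes its balance to two children. Summing over the opened nodes of the tree gives
$$\mathcal L^{(n)}_T=\sum_{v\text{ open}}(\delta_vm_v-w_v)+\sum_{v\text{ closed}}(\delta_vm_v+w_v).\tag{4}$$

Fix a play and $\epsilon>0$. We claim that the term of any single node in (4) is bounded above as $T\to\infty$. If the node wins finitely often, its term is eventually constant. If it wins infinitely often, it is never closed. Then its term is negative from its first win after the release of its children onward. Hence the finitely many nodes with $\delta_v>\epsilon$ together contribute at most a constant $C$, which may depend on $n$, $\epsilon$ and the play.

Every other closed node contributes at most $2\epsilon m_v$, by the closing rule. Every other open node contributes at most $\epsilon m_v+A(T)+1$, by (3). Since $\sum_vm_v\le T$,
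$$\mathcal L^{(n)}_T\le C+2\epsilon T+N(T)(A(T)+1).$$
By (2), and since $\epsilon$ was arbitrary,
$$\limsup_T\mathcal L^{(n)}_T/T\le0.\tag{5}$$

The eligibility rule gives $\mathcal L^{(n)}_T\le2^{-n}T$ for all $n$ and $T$, by induction on $T$. Rounds without a winner contribute at most $0$ to $\mathcal L_T$. Applying (5) to the first $M$ trees, we obtain
$$\limsup_T\mathcal L_T/T\le\sum_{n>M}2^{-n}=2^{-M}.$$
This holds for every $M$, as required.

**3. Coverage.** If $h$ belongs to the open node $v$, then its record is at most $w_v$. This is true when the root is opened, and it is preserved when a node is closed. It is also preserved by a test, because (1) gives
$$r_t-h(x_t,a_v(x_t))\le r_t-u_v(x_t)+\delta_v.$$

By (5), the tree of $h$ is eligible in all sufficiently late rounds $t$. Consider such a round, and let $v$ be the open node of $h$. If $w_v>-A(t)$, then $v$ is a candidate, so $\alpha^e_t\ge u_v(x_t)\ge h^e(x_t)$. Thus if $h$ is rejected, then $w_v\le-A(t)$ and $h$ is not tested. It follows that $l_t(h)=l_{t-1}(h)\le-A(t)$.

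**4. Running time.** Let $\mathbb H$ be $g$-efficient. We run the construction with $A(t)=1+4^{\lceil\log_8t\rceil}$, which lies between $1+t^{2/3}$ and $1+4t^{2/3}$. Arbitrary options are taken from one fixed bidder.

A background process gets a constant number of steps per round. It computes, node by node, the bidder's program, its constant $\kappa_v\ge1$, the number $\delta_v$, and a link from the parent. We release at most one node per round. The next node is released once its data are ready and its release respects
$$N(t)\le\log_2t,\qquad\sum_{v\text{ released}}\kappa_v\le q(t).$$
Every node is eventually released, and (2) holds. Evaluating all candidates takes $O(g(t)q(t))$ steps.

In round $t$, we round all bids and the reward up to multiples of $4^{-\ell}$, where $\ell$ is the bit length of $t$. We use the rounded numbers throughout, including for the estimate. The rounding errors in either quantity sum to at most $\sum_t(t+1)^{-2}<1$. Part 2 applies unchanged to the rounded numbers, and the true overestimation is larger by at most $1$. In Part 3 the invariant becomes $l_t(h)\le w_v+1$, which still gives the rate $T^{2/3}$.

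Tree indices and depths of released nodes are at most $N(t)\le\log_2t$. So node names, balances, the products $\delta_vm_v$ and the eligibility thresholds all have $O(\log t)$ bits. A round needs $O(N(t)+1)$ additions, shifts and comparisons of such numbers. Since $N(t)\le q(t)$ and $g\in\Omega(\log)$, these also take time $O(g(t)q(t))$. ∎

### A.3 Two lemmas about positions

From here on, $X$ is countable. A *position* is a finite initial segment of a play in which all rewards are rational. There are countably many positions. A position counts as an extension of itself. Given a strategy, a position is *harmless* for $h$ if $r_t\ge h(x_t,\alpha^c_t)$ in each of its rounds.

**Lemma 7.** *Suppose that a strategy weakly covers $\mathbb H$.*

*(a) Each $h\in\mathbb H$ has a harmless position $p(h)$ such that, after any harmless extension of $p(h)$, the strategy does not reject $h$ in any next situation.*

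*(b) For each $\delta>0$, countably many bidders suffice to $\delta$-represent the members of $\mathbb H$.*

*Proof.* (a) Otherwise, from every harmless position we can continue harmlessly to a rejection of $h$ and pay $1$ in that round. Repeating this gives a play with infinitely many rejections, on which the record of $h$ is nonnegative for every choice of tests. This contradicts weak coverage.

(b) Each position defines a bidder $(a,u)$, namely the strategy's next choice and estimate as functions of the next situation. We claim that some harmless extension of $p(h)$ defines a bidder that $\delta$-represents $h$. If not, then by (a) each such extension has a situation $x$ with $h(x,a(x))<u(x)-\delta$. Show $x$ and pay a rational reward between these two numbers. The new position is harmless, and $\mathcal L$ has risen by at least $\delta$. Repeating this forever gives linear overestimation. ∎

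An *anchor* of $h$ is a pair $(x_0,\eta)$, with $\eta>0$ rational, such that $\eta\le h^e(x_0)\le1-\eta$. An ordinary hypothesis without an anchor makes only the promises $0$ and $1$, so any two such hypotheses have distance $1$. Lemmas 6(b) and 7(b) therefore give:

> $(*)$ In a weakly coverable class of ordinary hypotheses, all but countably many members have an anchor.

We say that $h$ has *credit* $B\ge0$ at a position $p$ if the following holds in every extension of $p$: the strategy does not reject $h$ in any round after $p$ at whose start the record of $h$ is at least its record at $p$ minus $B$. If $h$ has credit $0$ at $p$, and its record has grown by $z\ge0$ at an extension $p'$, then it has credit $z$ at $p'$.

**Lemma 8.** *Let $h,h'$ be ordinary hypotheses with a common anchor $(x_0,\eta)$ and with credits $B,B'$ at $p$.*

*(a) Some extension of $p$ by at most $\lceil B/\eta\rceil$ rounds raises $\mathcal L$ by at least $B$.*

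*(b) If $d(h,h')>\epsilon>0$ and $\mu=\min\{\epsilon,\eta\}$, then some extension of $p$ by at most $\lceil(B+B')/\mu\rceil$ rounds raises $\mathcal L$ by at least $B+B'$.*

*Proof.* Give each hypothesis a budget equal to its credit. Deduct every fall in its record, and ignore rises. A hypothesis is not rejected in a round that it starts with a nonnegative budget.

(a) Show $x_0$ and pay $0$ until $\mathcal L$ has risen by at least $B$. While the budget of $h$ is nonnegative, each round raises $\mathcal L$ by at least $h^e(x_0)$. This is at least $\eta$ and at least the deduction. So the budget stays nonnegative until we stop, and we stop within the stated time.

(b) There is a situation $x$ such that, with $u=\max\{h^e(x),h'^e(x)\}$,
$$\max_a\min\{h(x,a),h'(x,a)\}<u-\epsilon.$$
Otherwise one bidder would $\epsilon$-represent both hypotheses, contrary to Lemma 6(b). Choose a rational $\rho$ between the two sides.

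While both budgets are nonnegative, show $x$ and pay $\rho$. The estimate is at least $u$, so $\mathcal L$ rises by at least $u-\rho\ge\epsilon$. Whichever option is chosen, at most one of the two records falls, and it falls by at most $u-\rho$. Once a budget is negative, freeze it, and continue by showing $x_0$ and paying $0$. Stop as soon as $\mathcal L$ has risen by at least $B+B'$.

As long as one budget is nonnegative, each round raises $\mathcal L$ by at least $\mu$ and by at least the amount deducted. Before we stop, the sum of the budgets is therefore positive, so one of them is indeed nonnegative. The time bound follows. ∎

To *favor* a hypothesis $h$ with anchor $(x_0,\eta)$ is to show $x_0$ in each round, paying $1$ if $h$ is tested and $0$ otherwise. This never lowers the record of $h$, and each test raises it by at least $\eta$. From a given position, there are only $2^n$ possible strings of such rewards over $n$ rounds. Hence:

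> $(**)$ Given a position and $n$, any infinite set of hypotheses with a common anchor contains distinct $h,h'$ such that favoring either one for $n$ rounds gives the same extension. In each of these rounds, both are tested or neither is.

### A.4 Proof of Theorem 2

Sufficiency follows from Lemma 6(a) and Theorem 1. For necessity, fix a strategy that covers $\mathbb H$ at rate $A$.

**1. The decomposition.** Call a rejection of $h$ in round $T$ *unjustified* if $l_T(h)>-A(T)$. A position $p$ *locks* $h$ if no extension of $p$ has an unjustified rejection of $h$ after $p$. Every $h\in\mathbb H$ is locked by some position. Otherwise, successive extensions would give a play with infinitely many unjustified rejections.

For a position $p$ and a pair $(x_0,\eta)$, let $K$ be the set of hypotheses in $\mathbb H$ that are locked by $p$ and have this anchor. There are countably many such sets. By $(*)$, they contain all but countably many members of $\mathbb H$. It suffices to show that each $K$ is totally bounded.

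Suppose that $K$ is not. Then for some $\epsilon>0$ it has an infinite subset $E$ whose pairwise distances exceed $\epsilon$. Put $\mu=\min\{\epsilon,\eta\}$. We show that every extension $p'$ of $p$ has a proper extension, of some length $T$, with
$$\mathcal L_T\ge\eta\mu T/4.\tag{6}$$
Iterating (6) gives a play on which the strategy overestimates, which is the desired contradiction.

**2. Restoring credit.** Let $T_0$ be the length of $p'$. All records at $p'$ are at least $-T_0$. Show $x_0$ and pay $1$ until a time $T_1$ with $A(T_1)>T_0+1$. This lowers no record. A later round $T$ that $h\in K$ starts with record at least $-T_0$ ends with record at least $-T_0-1>-A(T)$. Since $h$ is locked, it is not rejected in such a round. So every member of $K$ has credit $0$ at time $T_1$.

**3. Gaining together and spending separately.** Given $n$, choose $h,h'\in E$ by $(**)$ and favor them for $n$ rounds. Neither is rejected in these rounds. Let $z,z'\in[0,n]$ be the gains in their records, and let $\Lambda$ be the change in $\mathcal L$.

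A round with reward $0$ tests neither hypothesis, so it contributes $\alpha^e_t\ge\eta$ to $\Lambda+z+z'$. A round with reward $1$ tests both, so it contributes
$$\bigl(\alpha^e_t-h(x_0,\alpha^c_t)\bigr)+\bigl(1-h'(x_0,\alpha^c_t)\bigr)\ge\eta.$$
Thus $\Lambda+z+z'\ge\eta n$.

The two hypotheses now have credits $z$ and $z'$. Since $\mathcal L_{T_1}\ge-T_1$, Lemma 8(b) gives an extension of some length $T$ with
$$\mathcal L_T\ge\eta n-T_1,\qquad T\le T_1+n+\lceil2n/\mu\rceil\le T_1+1+3n/\mu.$$
For large $n$, this implies (6). ∎

### A.5 Proof of Theorem 3

If $\mathbb H=\{h_1,h_2,\dots\}$, run the construction of Appendix A.2 with $h_n$ as the bidder and $\delta_v=0$ at every node of tree $n$. Closed nodes then have $w_v\le0$, so (3) and (4) give $\mathcal L_T\le N(T)(A(T)+1)=o(T)$. This direction also follows from the auction of [12].

Conversely, suppose that a strategy covers an uncountable $\mathbb H$ with $\mathcal L_T\le F(T)=o(T)$. We may assume that $F$ is nonnegative and nondecreasing.

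**1. A common position.** Let $h\in\mathbb H$ have an anchor $(x_0,\eta)$. There is a position after which, in every extension, $h$ is never rejected with $l_T(h)\ge-1$. Otherwise we could build a play that violates coverage.

From this position, favor $h$ forever. Its record never falls, so it is rejected only finitely often. If it were also tested only finitely often, then every late round would have reward $0$ and estimate at least $\eta$, giving linear overestimation. So its record tends to infinity. Once its record is nonnegative, $h$ has credit $0$.

By $(*)$ and uncountability, there is therefore an infinite $E\subseteq\mathbb H$ whose members have a common anchor $(x_0,\eta)$ and credit $0$ at a common position $p$. Let $P$ be the length of $p$, and put
$$G(n)=\frac2\eta\Bigl(P+F\bigl(P+n+\lceil n/\eta\rceil\bigr)\Bigr)=o(n).$$
Choose $n_0$ such that $\eta n-2G(n)\ge\eta n/2\ge1$ for all $n\ge n_0$. Choose $h,h'\in E$ by $(**)$ for $p$ and $n_0$.

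**2. The pair keeps sharing tests.** From $p$, show $x_0$ forever, paying $1$ if both $h$ and $h'$ are tested and $0$ otherwise. After $n$ rounds, let $z_n,z'_n,\Lambda_n$ be the changes in the two records and in $\mathcal L$. Let $k_n$ be the number of rounds with reward $0$. For $n\le n_0$, this play agrees with the extension in $(**)$, so $z_n,z'_n\ge0$.

Let $n\ge n_0$, and suppose that $z_j,z'_j\ge0$ for all $j\le n$. Then neither hypothesis is rejected in the first $n$ rounds. Consider $Y_n=\Lambda_n+z_n$. A round that tests $h$ adds $\alpha^e_t-h(x_0,\alpha^c_t)\ge0$ to it. Any other round has reward $0$ and adds $\alpha^e_t\ge\eta$. The same holds for $h'$ and $Y'_n=\Lambda_n+z'_n$. Hence
$$Y_n\ge0,\qquad Y'_n\ge0,\qquad Y_n+Y'_n\ge\eta k_n.$$

At this point $h$ has credit $z_n\le n$. By Lemma 8(a), some extension of length at most $P+n+\lceil n/\eta\rceil$ has overestimation at least $Y_n-P$. The bound $F$ applies to that extension too, so $Y_n\le\eta G(n)/2$. Likewise $Y'_n\le\eta G(n)/2$. Thus $k_n\le G(n)$, and
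$$z_n,z'_n\ \ge\ \eta(n-k_n)-k_n\ \ge\ \eta n-2G(n)\ \ge\ \eta n/2\ \ge\ 1.$$
In particular, $z_{n+1},z'_{n+1}\ge0$. By induction, all of these inequalities hold for every $n\ge n_0$.

**3. The contradiction.** Fix $0<\epsilon<d(h,h')$ and put $\mu=\min\{\epsilon,\eta\}$. For every $n\ge n_0$, we have $\Lambda_n+z_n+z'_n=Y_n+z'_n\ge\eta n/2$. Lemma 8(b) then gives
$$\eta n/2-P\le F\bigl(P+n+\lceil2n/\mu\rceil\bigr).$$
This is impossible for large $n$, because $F(T)=o(T)$. ∎

### A.6 Proof of Theorem 4

Define the *shortfall* of $h$ by
$$s_T(h)=\sum_{t\le T}\max\{0,\ h(x_t,\alpha^c_t)-r_t\}.$$
Every choice of tests gives $l_T(h)\ge-s_T(h)$. Testing exactly in the rounds with a positive summand gives equality for all $T$. So a strategy weakly covers $\mathbb H$ if and only if, on every play, it does not overestimate and rejects each member with bounded shortfall only finitely often.

Subclasses of eliminable classes are eliminable. Indeed, if $V'\subseteq V$, then this inclusion is preserved when the same move is made in both games.

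**1. Necessity.** For a position $p$, let $K_p=\{h\in\mathbb H:p(h)=p\}$, with $p(h)$ as in Lemma 7(a). These countably many classes exhaust $\mathbb H$.

In the $\epsilon$-elimination game on $K_p$, the agent simulates the weakly covering strategy from $p$. When the adversary names $x$, the agent names the strategy's choice. If the move leaves survivors, then $V^e(x)\ge\epsilon$ for the set $V$ before the move, and the agent feeds the strategy a rational reward in $[V^e(x)-\epsilon,\ V^e(x)-\epsilon/2]$.

The simulated position stays harmless for all survivors. So by Lemma 7(a), each estimate is at least $V^e(x)$, and each simulated round raises $\mathcal L$ by at least $\epsilon/2$. An endless game would give linear overestimation. Hence $K_p$ is eliminable.

**2. Advisers.** Let $\mathbb H$ be a countable union of nonempty eliminable classes. Enumerate as $(K^{(i)},m_i)$, $i\ge1$, all pairs of one of these classes and a positive integer. Put
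$$V_{i,t}=\{h\in K^{(i)}:s_{t-1}(h)\le m_i\},\qquad U_{i,t}=V^e_{i,t}(x_t).$$

For each $j\ge i$ we define an *adviser* $(i,j)$, which uses $\epsilon=2^{-j}$. It keeps a finite family of nonempty *pieces* of $K^{(i)}$ whose union contains $V_{i,t}$. Each piece has a generation and is the current set of its own $\epsilon$-elimination game, in which the adviser follows a winning strategy. Initially the only piece is $K^{(i)}$, of generation $0$.

When consulted in round $t$, the adviser takes a piece $Q$ with the largest $Q^e(x_t)$. This value is at least $U_{i,t}$. It recommends the winning strategy's answer to $x_t$ in the game of $Q$. We say that it *fails* if $r_t<U_{i,t}-2\epsilon$. If it has no pieces, then $U_{i,t}=0$, so it may recommend any option and cannot fail.

Only on a failure is the move entered in the game of $Q$. The survivors remain the piece of that game. Each removed hypothesis satisfies
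$$h(x_t,\alpha^c_t)>Q^e(x_t)-\epsilon>r_t+\epsilon.$$
The removed hypotheses form a new piece of the next generation, with a fresh game. Members of a piece of generation $\gamma$ therefore have shortfall at least $\gamma\epsilon$. We discard empty pieces and pieces with $\gamma\epsilon>m_i$. The remaining pieces still contain $V_{i,t+1}$.

Each game has finitely many moves, each move creates at most one piece, and only finitely many generations are kept. By induction on the generation, each adviser fails only finitely often on any play.

**3. The strategy.** Adviser $(i,j)$ is *available* in round $t$ if $j\le\log_2t$ and it has failed at most $\sqrt t$ times so far. Among the indices $i$ with an available adviser, select one with the largest $U_{i,t}$. Estimate $U_{i,t}$, and follow the available adviser $(i,j)$ with the largest $j$. If no adviser is available, choose any option and estimate $0$.

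Every adviser is available in all sufficiently late rounds. A hypothesis with bounded shortfall lies in $V_{i,t}$ for some fixed $i$ and all $t$. It is therefore rejected only finitely often.

Up to time $T$, there are at most $(\log_2T)^2(\sqrt T+1)=o(T)$ failures. In any other round in which adviser $(i,j)$ is followed, $\mathcal L$ rises by at most $2^{1-j}$. For each $k$, the advisers $(i,k)$ with $i\le k$ are eventually all available. From then on, the adviser followed has $j\ge k$, whether $i\le k$ or $i>k$. Hence $\limsup_T\mathcal L_T/T\le2^{1-k}$ for every $k$. ∎

### A.7 Proof of Corollary 5

Since $d(h_{\pi,f},h_{\pi,f'})=\sup_x|f(x)-f'(x)|$, statement 4 implies statement 3 by Lemma 6(a) and Theorem 1. Clearly 3 implies 2, and 2 implies 1.

Assume statement 1. By Theorem 4 and Lemmas 6(b) and 7(b), $\mathbb H$ can be partitioned into countably many eliminable classes of diameter at most $1/4$. Partition $\mathcal P$ according to which of these classes contains $h_{\pi,f}$ and which contains $h_{\pi,1-f}$. There are countably many parts. We show that each has a single policy and a totally bounded set of promise functions.

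Suppose that $(\pi,f)$ and $(\pi',f')$ lie in one part and that $\pi(x)\ne\pi'(x)$. Then
$$f(x)\le d(h_{\pi,f},h_{\pi',f'})\le\tfrac14,\qquad1-f(x)\le d(h_{\pi,1-f},h_{\pi',1-f'})\le\tfrac14,$$
which is impossible. So the part has a single policy $\pi$.

Now take any sequence of promise functions from the part. Since $X$ is countable, it has a subsequence $(f_n)$ that converges pointwise to some $f$. Suppose that, for some $\epsilon>0$, we have $\sup_x(f_n(x)-f(x))>2\epsilon$ for infinitely many $n$.

In the $\epsilon$-elimination game on the hypotheses $h_{\pi,f_n}$, the adversary can then maintain that $h_{\pi,f_n}\in V$ for all large $n$. It picks $n$ and $x$ with $h_{\pi,f_n}\in V$ and $f_n(x)>f(x)+2\epsilon$, and names $x$. For all large $m$,
$$f_m(x)\le f(x)+\epsilon<V^e(x)-\epsilon,$$
so $h_{\pi,f_m}$ survives whichever option is named. This contradicts eliminability.

Therefore $\limsup_n\sup_x(f_n(x)-f(x))\le0$. The same argument applies to the functions $1-f_n$, so $f_n\to f$ uniformly. Every sequence of promise functions from the part thus has a uniformly Cauchy subsequence. This proves total boundedness, and hence statement 4. ∎
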